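\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vep}{\varepsilon}
\newcommand{\tv}{d_{\mathrm{TV}}}

\title{A sharp time horizon for detecting ancient expansions\\ and mild contractions from whole genomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How old can a change in population size be and still leave a detectable trace in a sample of genomes? We study this question under the exact coalescent with recombination, with infinite-sites mutation and known, uniform mutation and recombination rates $\mu$ and $\rho$. Suppose that a population has had a known constant size for the last $T$ coalescent units. Before that its size was piecewise constant, and its earliest size was at most twice the recent one. We show that, as $T\to\infty$, there is a threshold at genome length $e^{(\kappa+o(1))T}$, where
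\[
\kappa=1+\sqrt{\rho/(\rho+2\mu)}.
\]
Below the threshold, no method can tell any two fixed ancient histories of this kind apart, however many individuals are sequenced. Above it, any two with different earliest sizes can be told apart from one diploid genome. The exponent lies strictly between $1$, the exponent for exactly observed coalescence times, and $2$, the least that the sample frequency spectrum requires. Some bound on the earliest size is necessary: for increasingly severe contractions, we show that the exponent for whole genomes tends to $1$.
\end{abstract}

\section{Introduction}

Reconstructions of population size from DNA often extend to times at which nearly all of the genome has already found a common ancestor. Only a small fraction of the sequence carries information about such times, and the same is true of the period before a strong bottleneck. It is therefore important to know where inference must stop.

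Two answers are available. Let $T$ be the amount of genetic drift, in coalescent units, between the sample and the events of interest. Kim \emph{et al.}~\cite{kim} showed that order $e^{T}$ loci are needed even if coalescence times are observed without error. Terhorst and Song~\cite{ts} showed that each site in the sample frequency spectrum (SFS) carries information $O(e^{-T})$, whatever the number of individuals, and they used this to derive minimax lower bounds. They closed by pointing to linkage as a source of information that their analysis leaves out. Real data lie between these two settings. Coalescence times are not observed, but an old segment can reveal itself as a dense cluster of mutations, and widely used methods \cite{li,schiffels} exploit such clusters.

Here, we determine the limit for the sequence data themselves, when the recent size is constant and known and the earliest size is at most twice as large. With a genome of length $L$, a difference in earliest size can be detected back to time
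\begin{equation}\label{eq:horizon}
T\sim\frac{\log L}{1+\sqrt{\rho/(\rho+2\mu)}}
\end{equation}
and no further. The impossibility statement covers every procedure and is uniform in the number of individuals. The matching test uses only the heterozygous sites of one individual. Both results concern the exact coalescent with recombination on a single long chromosome, with no Markov approximation along the genome.

Section~\ref{sec:prelim} sets up the model, Section~\ref{sec:main} contains the results, and Section~\ref{sec:discuss} relates them to earlier work. Proofs are collected in Section~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

Let $\eta(t)$ be the population size at time $t$ in the past, and put $\lambda=1/\eta$ and $\Lambda(t)=\int_0^t\lambda$. We sample $n\ge2$ haploid copies of a genome $[0,L)$, where $L$ is a positive integer. The rates $\mu,\rho>0$ are fixed throughout.

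The genealogy is the ancestral recombination graph \cite{hudson,gm}. At each time it consists of finitely many lineages. At each site $x$, a lineage is ancestral to a subset of the sample, which we call its \emph{clade} at $x$. The lineages with a nonempty clade at $x$ are the \emph{ancestors} of $x$. Every pair of lineages merges at rate $\lambda(t)$. Every lineage splits at position $x$ at rate $\rho\,dx$, with one parent inheriting the sites to the left of $x$ and the other inheriting the rest.

A site is \emph{open} while it has at least two ancestors. We write $\tau_x$ for the time at which $x$ closes, $S_t$ for the set of open sites at time $t$, and $|\cdot|$ for Lebesgue measure. Closed sites are discarded, as are lineages ancestral to no open site. Let $N_W(t)$ be the number of lineages ancestral to an open site of $W$, and let $(\cF_t)$ be the filtration of the graph. The restriction of the graph to a finite union of intervals or points is Markov with respect to $(\cF_t)$ and follows the same rules.

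Mutations fall on each ancestor of an open site at rate $\mu\,dx\,dt$. The data $M$ consist of the position and the clade of every mutation. This amounts to observing all $n$ sequences, phased and with known ancestral alleles. Given the graph, $M$ is a Poisson process.

An \emph{ancient history} is a piecewise-constant function $\zeta:[0,\infty)\to(0,\infty)$ with finitely many pieces. Its last value $\zeta(\infty)$ is the \emph{earliest size}. For $T\ge0$, let $P_\zeta$ be the law of the data under
\begin{equation}\label{eq:eta}
\eta(t)=\begin{cases}1,&t<T,\\ \zeta(t-T),&t\ge T.\end{cases}
\end{equation}
Ancient histories are held fixed as $T$ grows. A bottleneck of size $N_B$ and duration $\tau_B$, as in \cite{ts}, corresponds to $T=\tau_B/N_B$ after a change of units. Finally, set
\[
q=\sqrt{\frac{\rho}{\rho+2\mu}},\qquad \kappa=1+q.
\]

\section{Main Results}\label{sec:main}

\subsection{An exact formula for pairs of genomes}
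The value of $\kappa$ depends on how unlikely it is that a whole interval stays open for a long time. Although the genealogy is not Markov along the genome, a closely related probability can be computed exactly.

\begin{lemma}\label{lem:color}
Let $n=2$, let $\eta$ be piecewise constant, and fix $t>0$. Color the lineages at time $t$ red or blue by independent fair coins. Call a site \emph{discordant} if it has two ancestors of different colors at time $t$. For every nonempty finite union of intervals $I$,
\[
\PP(\text{all sites of $I$ are discordant})\le\tfrac12e^{-\Lambda(t)-\rho|I|t},
\]
with equality if $I$ is an interval.
\end{lemma}

\subsection{The horizon}
Our main result bounds the total variation distance between the laws of the complete data.

\begin{theorem}\label{thm:lower}
Let $\zeta_0,\zeta_1$ be ancient histories with earliest sizes at most $2$. For every $\vep>0$ there is $T_0$ such that, for all $T\ge T_0$, $n\ge2$ and $L\ge1$,
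\[
\tv(P_{\zeta_0},P_{\zeta_1})^2\le L\,e^{-(\kappa-\vep)T}.
\]
The bound still holds, with the same $T_0$, if any common piecewise-constant history is inserted between the time of sampling and the epoch of size $1$.
\end{theorem}

For the histories \eqref{eq:eta}, the exponent cannot be improved.

\begin{theorem}\label{thm:upper}
Let $\zeta_0,\zeta_1$ be ancient histories with $\zeta_0(\infty)<\zeta_1(\infty)\le2$, and let $\vep>0$. If $T\to\infty$ and $L\ge e^{(\kappa+\vep)T}$, then there is a test between $P_{\zeta_0}$ and $P_{\zeta_1}$ whose error probabilities tend to zero. It uses only the positions at which two of the genomes differ.
\end{theorem}

Together these give a phase transition for the minimax error. Let $\mathcal Z$ be a finite family of at least two ancient histories whose earliest sizes are distinct and at most $2$. Let $\|\cdot\|$ be the $L_1$ norm on a bounded interval $[0,s_1]$, where $s_1>0$ exceeds all of their change points.

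\begin{corollary}\label{cor:minimax}
Let $\mathcal R=\inf_{\hat\zeta}\max_{\zeta\in\mathcal Z}\EE_\zeta\|\hat\zeta-\zeta\|$. Fix $\vep>0$, and let $T,L\to\infty$ with $n\ge2$ varying arbitrarily. If $T\le(1/\kappa-\vep)\log L$, then $\mathcal R\to0$. If $T\ge(1/\kappa+\vep)\log L$, then $\liminf\mathcal R\ge\frac12\operatorname{diam}\mathcal Z$.
\end{corollary}

\subsection{Severe bottlenecks and the frequency spectrum}
Theorem~\ref{thm:lower} needs some bound on the earliest size. If the ancestral population was much larger, a segment that survives the bottleneck can go on to collect so many mutations that it cannot be mistaken for a young one.

\begin{theorem}\label{thm:severe}
There are constants $C_0,H_0$, depending only on $\mu$ and $\rho$, with the following property. Let $\zeta_1\equiv H\ge H_0$ and $\zeta_0\equiv h\le H/2$, and let $T\to\infty$. Then $\tv(P_{\zeta_0},P_{\zeta_1})$ tends to $1$ if $L\ge e^{(1+C_0/\log H)T}$, and to $0$ if $L\le e^{(1-\vep)T}$ for some fixed $\vep>0$.
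\end{theorem}

The SFS cannot use clusters of mutations. For comparison, we record the following elementary bound.

\begin{proposition}\label{prop:sfs}
For any two ancient histories, the Kullback--Leibler divergence between their normalized expected frequency spectra under \eqref{eq:eta} is $O(e^{-2T})$, uniformly in $n$. Hence at least order $e^{2T}$ independent segregating sites are needed to distinguish them from the SFS.
\end{proposition}

\section{Discussion}\label{sec:discuss}

The closest earlier results are those of Kim \emph{et al.}~\cite{kim} and Terhorst and Song~\cite{ts}, both of which have exponent $1$ in place of $\kappa$. Johndrow and Palacios~\cite{jp} refined the bounds of \cite{kim} to exact error probabilities, and Kim, Koehler \emph{et al.}~\cite{kkmmr} treated structured populations. Both papers take coalescence times as the data. In the setting of Theorem~\ref{thm:lower}, that idealization overstates the horizon by the factor $\kappa$. Work on identifiability \cite{myers,bs} concerns the different question of what infinitely many sites determine. Terhorst~\cite{terhorst} recently quantified how the sequentially Markov coalescent forgets along the genome; our results concern forgetting through time.

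The formula for $\kappa$ has a simple interpretation. An old segment with a high mutation count may be confused with a younger segment whose count is high by chance. Longer segments are less easily confused, but recombination makes them exponentially rare. The balance is struck at length $q(1-q)/(2\rho)$, where segments of age $T$ compete with segments of age $(1-q)T$. As $\rho/\mu\to\infty$, the horizon \eqref{eq:horizon} falls to $\frac12\log L$, and as $\rho/\mu\to0$ it rises to $\log L$. For $\mu=\rho$, which is roughly the human ratio, it is about $0.634\log L$.

Several ideas in the proofs have precedents. The balance between rarity and signal strength is familiar from the detection of sparse mixtures \cite{dj}. Studying mixing through the sparse regions that still depend on the distant past is the viewpoint of information percolation \cite{ls}. Generating functions of heterozygous counts in windows were used for inference by Weissman and Hallatschek~\cite{wh}.

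Lemma~\ref{lem:color} belongs to the theory of junctions \cite{fisher,stam}, where exponential tract lengths are a customary approximation. For ancestry tracts on one haplotype that approximation can fail \cite{ln}, and we have not seen the exact statement for pairs. The symmetry behind it is the one that makes about half of all deep recombinations silent in the SMC$'$ model \cite{wilton,terhorst}.

Some questions remain open. We have not found the exponent for earliest sizes above $2$, where Theorem~\ref{thm:severe} gives only its limit, and we do not claim that $2$ is the exact boundary. Theorem~\ref{thm:upper} does not cover histories with equal earliest sizes. It also assumes that the recent size and both rates are known; uncertainty about them can only make detection harder. Lastly, we do not quantify the $o(T)$ terms, which may matter for genomes of realistic length.

\section{Proofs}\label{sec:proofs}

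Constants $C$ may depend on $\mu$, $\rho$, the ancient histories, $\vep$, and the lengths of the intervals under discussion. They never depend on $T$, $n$, $L$, or the initial state of the graph.

\subsection{Estimates for the ancestral graph}

\begin{proof}[Proof of Lemma~\ref{lem:color}]
We use the construction of Wiuf and Hein~\cite{wiuf}, on the time interval $[0,t]$. It builds an increasing family of graphs $G_x$, starting from the coalescent tree at $x_0=\inf I$, continued to time $t$. As $x$ increases, split points fall on $G_x$ at rate $\rho$ per unit of branch length. From each split point a new branch runs back in time. It joins each existing branch at rate $\lambda$, or else reaches time $t$, where we give it a fresh color. The two ancestral paths of site $x$ are found in $G_x$ by taking the new branch at every split.

The site $x_0$ is discordant with probability $\frac12e^{-\Lambda(t)}$. Now condition on the colored graph built so far, and suppose that the current site is discordant. Its two paths are then disjoint on $[0,t]$. A new branch born at time $s$ leads to red with some probability $p(s)$, which does not depend on the branch from which it was born. Discordance ends exactly when a split on the blue path leads to red, or a split on the red path leads to blue. It therefore ends at rate
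\[
\rho\int_0^tp(s)\,ds+\rho\int_0^t(1-p(s))\,ds=\rho t,
\]
whatever the graph is. This gives the equality. For the inequality, apply the same argument successively on the components of $I$.
\end{proof}

\begin{lemma}\label{lem:basic}
Let $W,W'$ be intervals and $\vep>0$. Under \eqref{eq:eta}, the following hold from any initial state.
\begin{enumerate}
\item[(a)] For each $k$, $\EE\sup_{t\le s\le t+1}N_W(s)^k\le C_k$ for all $t\ge1$. For a sample of two genomes, this holds for all $t\ge0$.
\item[(b)] For $k=2,3$, the probability that some site of $W$ has at least $k$ ancestors at time $t$ is at most $C\exp\{-(\binom k2-\vep)\Lambda(t)\}$.
\item[(c)] There is $D$ such that, if $W$ and $W'$ are at distance at least $D$, the probability that both meet $S_t$ is at most $Ce^{-(2-\vep)\Lambda(t)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Form the \emph{full graph} of $W$ by treating every lineage that meets $W$, and both parents at each of its splits inside $W$, as ancestral to all of $W$ \cite{gm}. This graph contains the true ancestry. Its size $N$ increases at rate $\rho|W|N$ and decreases at rate $\lambda\binom N2$. Its split positions are independent and uniform on $W$, independently of the graph.

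The generator maps $N^k$ to at most $C-N^{k+1}/C$. By Jensen's inequality, $\EE N(t)^k$ is therefore bounded for $t\ge1$ from any start, and for $t\ge0$ from a bounded start. The number of splits in $[t,t+1]$ has bounded moments because its compensator does. This proves (a).

For (b) and (c), start the full graph at time $1$, for both intervals jointly in (c). The number of splits in $W$ up to time $t$ has $k$th moment $O(t^k)$. So the probability that it exceeds $e^{\vep t}$ decays faster than any exponential. Given the graph and the order of the split positions, the ancestry of each piece between consecutive positions is determined, and an independent uniform site is equally likely to lie in each piece. At the cost of a factor $1+e^{\vep t}$ per interval, it thus suffices to consider fixed sites. As $\Lambda(t)$ is comparable to $t$, this factor is absorbed by decreasing $\vep$.

A fixed site has $k$ ancestors at time $t$ only if some $k$ of its ancestors at time $1$ remain distinct. A union bound and (a) give (b).

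For (c), fix two sites at distance $d$ and choose two ancestors of each at time $1$. Let $f=0$ once either pair has merged. Before that, let $f=1+\vep$ if the two pairs occupy the same two lineages, and $f=1$ otherwise. In the first case the drift of $f$ is $-\lambda(1+\vep)-2\rho d\vep$. In the second it is at most $-(2-\vep)\lambda$. For large $d$, both are at most $-(2-\vep)\lambda f$. Another union bound finishes the proof.
\end{proof}

The next lemma extends Lemma~\ref{lem:color} to the random set of sites that stay open.

\begin{lemma}\label{lem:persist}
Let $\lambda\equiv b$ and $\vep>0$. Suppose that initially no site of the interval $W$ has more than two ancestors. Then, for all $y,t\ge0$,
\[
\PP\big(S_t\cap W\ne\emptyset,\ |S_t\cap W|\ge y\big)\le C\exp\{-(\min(b+\rho y,2b)-\vep)t\}.
\]
\end{lemma}

\begin{proof}
If $\rho y\le\vep/2$, use Lemma~\ref{lem:basic}(b). Otherwise, take a grid of spacing $\delta<1$ with a uniform random shift. The number of its points in $S_t\cap W$, multiplied by $\delta$, has conditional mean $|S_t\cap W|$ and is at most $|W|+1$. On the event in question, it is therefore at least $y-\vep/(4\rho)$ with probability bounded below. By a union bound over subsets of the grid, it suffices to find $\delta$ such that every nonempty $\delta$-separated $\Gamma\subset W$ satisfies
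\begin{equation}\label{eq:grid}
\PP(\Gamma\subset S_t)\le Ce^{-(\beta-\vep/4)t},\qquad\beta=\min(b+\rho\delta\,\#\Gamma,\ 2b).
\end{equation}

Restrict the graph to $\Gamma$. Call a state \emph{paired} if it has two lineages, each ancestral to all of $\Gamma$. In any other state with all of $\Gamma$ open, at least two pairs of lineages share a site, so some site closes at rate at least $2b$. Let $p(s)$ be the probability of being paired at time $s$, starting from the paired state. We claim that
\begin{equation}\label{eq:paired}
p(s)\le e^{-\beta s}+C_m\sqrt\delta\qquad(s\le m),
\end{equation}
where $C_m$ does not depend on $\delta$ or $\Gamma$.

To see this, put $I=\Gamma+[0,\delta)$, and run the full graph of two genomes up to time $m$ on an interval of length $|W|+1$ containing $I$. Its split positions cut that interval into pieces. Suppose that every piece meeting $I$ contains a point of $\Gamma$. If $\Gamma$ is paired at time $s$, then all sites of $I$ have the same two ancestors, so they are all discordant with probability $\frac12$. By Lemma~\ref{lem:color}, this case contributes at most $e^{-\beta s}$ to $p(s)$.

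Now suppose that some piece meets $I$ but not $\Gamma$. It begins at a split in $(x,x+\delta)$ for some $x\in\Gamma$, and it ends before the next point of $\Gamma$. Hence either two splits lie within $\sqrt\delta$ of each other, or $x$ has no successor within distance $\sqrt\delta$. The intervals $(x,x+\delta)$ of the latter kind have total length $O(\sqrt\delta)$. The split positions are uniform and their number has a finite second moment, so \eqref{eq:paired} follows.

Given $m$, choose $\delta$ with $C_m\sqrt\delta\le e^{-2bm}$. Splits end the paired state at rate at most $2\rho|W|$. Decomposing at the last paired time, we find that from the paired state
\[
\PP(\Gamma\subset S_t)\le p(t)+2\rho|W|\int_0^tp(s)e^{-2b(t-s)}\,ds\le C(1+m)e^{-\beta t}\qquad(t\le m).
\]
From any state, the probability of staying open and unpaired until time $j$ is at most $e^{-2bj}$. Summing over the unit interval that contains the first paired time gives $\PP(\Gamma\subset S_m)\le C(1+m)^2e^{-\beta m}$, with $C$ independent of $m$, $\delta$ and $\Gamma$. Choose $m$ so that $C(1+m)^2\le e^{\vep m/4}$. The Markov property then gives \eqref{eq:grid}.
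\end{proof}

We next control the dependence between different parts of the genome. Consider the restrictions of the graph to two disjoint sets. A jump is \emph{shared} if it changes both. Let $f$ and $g$ be bounded martingales, each a function of time and of the path of one restriction. Each jumps only when its own restriction does, so the drift of $fg$ is
\begin{equation}\label{eq:drift}
\sum_{\text{shared }e}r_e\,(f_e-f)(g_e-g).
\end{equation}
Here $r_e$ is the rate of the jump $e$, the values after it are $f_e$ and $g_e$, and the sum includes an integral over split positions. Call a time interval \emph{quiet} if it contains no shared jump and the integral of $\sum_{\text{shared}}r_e$ over it is at most $1$.

\begin{lemma}\label{lem:quiet}
Let $X$ and $Y$ be the restrictions of the graph to an interval $W$ and to its complement. If $s<t$ and the event $F$ is determined by $X_t$, then
\[
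\PP\big(F,\ (s,t]\text{ is quiet}\mid\cF_s\vee\sigma(Y)\big)\le3\,\PP(F\mid\cF_s),
\]
where $\sigma(Y)$ is generated by the entire path of $Y$.
\end{lemma}

\begin{proof}
For $G\in\sigma(Y)$, take $f_u=\PP(F\mid\cF_u)$ and $g_u=\PP(G\mid\cF_u)$. Set the product $fg$ to zero at the first shared jump after time $s$. By \eqref{eq:drift}, the resulting process has drift
\[
\sum_{\text{shared}}r_e\big[(f_e-f)(g_e-g)-f_eg_e\big]\le fg\sum_{\text{shared}}r_e.
\]
Multiplying by $\exp(-\int_s^u\sum r_e)$ therefore gives a supermartingale. On a quiet interval this factor exceeds $1/3$. Hence $\PP(F\cap G,\text{ quiet}\mid\cF_s)\le3f_sg_s$, which is the assertion.
\end{proof}

Finally, let $W,W'$ be intervals at distance $d>0$, and let $B(t)$ count the lineages ancestral to open sites of both. It increases only through mergers, by one, at rate at most $\lambda N_WN_{W'}$. It decreases at rate at least $\rho dB$. By Dynkin's formula, for $k=1,2$ and any bounded stopping time $\sigma\ge s$,
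\begin{equation}\label{eq:mixed}
\rho d\ \EE\Big[\int_s^\sigma B^k\,dt\Bigm|\cF_s\Big]\le B(s)^k+C\,\EE\Big[\int_s^\sigma N_W^kN_{W'}\,dt\Bigm|\cF_s\Big].
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}

We allow an arbitrary initial state. Conditioning on the graph during an inserted recent history then gives the last assertion of the theorem. We may assume that $L\le e^{\kappa T}$.

Put $c=1-q$, so that $\kappa=2-c$. Fix a small $\vep<c/4$ and one ancient history $\zeta$ with $\zeta(\infty)\le2$. We write $a\lesssim a'$ if $a\le e^{C'\vep T}a'$ for all large $T$, where $C'$ does not depend on $\vep$.

Let $M_r$ consist of the mutations younger than $r$. The law of $M_T$ does not depend on $\zeta$. Since $\Lambda(3T)\ge2T-C$, Lemma~\ref{lem:basic}(b) gives $\PP(M\ne M_{3T})\le CLe^{-\kappa T}$. It therefore suffices to prove that
\begin{equation}\label{eq:goal}
\Big|\frac{d}{dr}\EE g(M_r)\Big|\lesssim(Le^{-\kappa T})^{1/2}
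\end{equation}
for almost every $r\in[T,3T]$, uniformly over measurable $g$ with $|g|\le1$.

Given the graph, let $m(p)$ be the intensity of $M_r$ at $p=(x,a)$. It equals $\mu$ times the amount of time in $[0,r]$ for which $a$ is a clade at the open site $x$. Put $\dot m=\partial m/\partial r$, which takes the values $0$ and $\mu$. Adding mutations in order of age shows that
\begin{equation}\label{eq:russo}
\frac d{dr}\EE g(M_r)=\sum_{i=1}^L\EE\int_{\text{cell }i}\big[g(M_r+\delta_p)-g(M_r)\big]\dot m(p)\,dp,
\end{equation}
where cell $i$ is $[i-1,i)$ and $dp$ includes a sum over clades. Each term comes from rare graphs in which the cell is still open at time $r$. We will rewrite it as an expectation over much more common graphs, in which the cell closes earlier.

\medskip\noindent\emph{Step 1: isolating a cell.}
Choose an integer $D$ for which Lemma~\ref{lem:basic}(c) holds for cells, with $\kappa$ in place of $2-\vep$. Fix $i$, and let $W$ be the union of the cells $j$ with $|j-i|\le D$. Call cell $i$ \emph{isolated} at time $t$ if
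\begin{enumerate}
\item[(i)] no site of $W$ has more than two ancestors;
\item[(ii)] $\rho|S_t\cap W|\le q$;
\item[(iii)] the sum of $1/|j-i|$, over cells $j$ outside $W$ that meet $S_t$, is at most $e^{-\vep T}$.
\end{enumerate}
Each property persists once it holds. For $t\le T$,
\begin{equation}\label{eq:isolate}
\PP(\text{cell $i$ meets $S_t$ and is not isolated at time $t$})\lesssim e^{-\kappa t}.
\end{equation}
For (i), this follows from Lemma~\ref{lem:basic}(b). For (iii), use Lemma~\ref{lem:basic}(c), Markov's inequality and $\log L\le2T$. For (ii), apply Lemma~\ref{lem:persist} with $y=q/\rho$ from the first time at which (i) holds. That time exceeds $k$ with probability at most $Ce^{-2k}$ for $k\le t$, which gives the bound $C\sum_{k\le t}e^{-2k-(\kappa-\vep)(t-k)}$.

Put $K=\lceil10/\vep\rceil$, $J=\lceil K/\vep\rceil$, $\Delta=r/J$ and $t_j=j\Delta$. Thus $K\Delta\le3\vep T$. We call the intervals $(t_{j-1},t_j]$ \emph{blocks}. Let $v_i$ be the first positive grid time at which cell $i$ is isolated. By \eqref{eq:isolate}, the event that cell $i$ meets $S_r$ and $v_i\ge T$ has probability $\lesssim e^{-\kappa T}$. From now on, fix a positive grid time $v<T$ and work on the event $\{v_i=v\}$.

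\medskip\noindent\emph{Step 2: conditioning on the rest of the genome.}
Let $Y$ be the restriction of the graph to the complement of $W$. Let $\sigma$ be the first time after $1$ at which some cell has more than $e^{\vep T/10}$ lineages. By Lemma~\ref{lem:basic}(a), $\PP(\sigma\le3T)\le Ce^{-5T}$.

A shared jump requires a lineage that is ancestral to open sites both inside and outside $W$. Shared jumps therefore have rate at most $CN_W^2\sum_jB_j$, where $B_j$ counts the lineages common to $W$ and cell $j$. By (iii), an open cell $j$ outside $W$ is at distance at least $|j-i|/2$ from $W$. By \eqref{eq:mixed}, the integral of the rate over a block after $v$, stopped at $\sigma$, has conditional mean at most $CTe^{4\vep T/10}e^{-\vep T}\le e^{-\vep T/2}$.

So, given the past, such a block ends before $\sigma$ and fails to be quiet with probability at most $2e^{-\vep T/2}$. Let $Z$ be the event that $v_i=v$ and more than $K$ blocks in $(v,r]$ are not quiet. Then
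\[
\PP(Z)\le Ce^{-5T}+2^J(2e^{-\vep T/2})^K\le Ce^{-5T}.
\]

Define
\[
A(t)=\min(t,T)+\tfrac c2(t-T)_+.
\]
All but at most two blocks lie either before $T$ or in the last epoch of $\eta$. Call these \emph{regular}. In the last epoch $\lambda=b\ge\frac12$, so $\min(b+\rho y,2b)\ge c/2+\rho y$ whenever $\rho y\le q$. For such $y$ and any regular block after $v$, Lemmas~\ref{lem:persist} and~\ref{lem:quiet} give
\begin{multline}\label{eq:block}
\PP\big(\text{the block is quiet},\ S_{t_j}\cap W\ne\emptyset,\ |S_{t_j}\cap W|\ge y\bigm|\cF_{t_{j-1}}\vee\sigma(Y)\big)\\
\le C\exp\{-A(t_j)+A(t_{j-1})-(\rho y-\vep)\Delta\}.
\end{multline}

Let $u$ be the first grid time with $u\ge v+c(r-v)$, so that $v<u\le r$. Put
\[
\cG=\cF_u\vee\sigma(Y),\qquad E=\{\min(\tau_x,r)\le u+(K+3)\Delta\text{ for all }x\in W\}.
\]
If neither $E$ nor $Z$ occurs, then one of the $K+3$ blocks after $u$ is regular and quiet and ends with $W$ still meeting $S_t$. By \eqref{eq:block} with $y=0$, we have $\PP(E^c\mid\cG)\le\PP(Z\mid\cG)+\frac14$ for large $T$. Consequently,
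\[
\PP\big(v_i=v,\ \PP(E\mid\cG)<\tfrac12\big)\le4\PP(Z).
\]

We discard this event and $Z$, for every $v$, together with the event $v_i\ge T$. The integral in \eqref{eq:russo} is at most $2\mu N_W(r)$ in absolute value, and it vanishes unless cell $i$ meets $S_r$. By H\"older's inequality and Lemma~\ref{lem:basic}(a), the discarded events contribute $\lesssim e^{-\kappa T}$ per cell.

Partition the rest of the event that cell $i$ meets $S_r$ according to three things: the value $v$ of $v_i$, the set of blocks in $(v,r]$ that are not quiet, and the numbers
\[
y_j=\vep\lfloor|S_{t_j}\cap W|/\vep\rfloor\qquad(v<t_j\le r).
\]
There are at most $C$ parts. Fix one part $F$, and put
\[
a_1=\rho\Delta\sum_{v<t_j\le u}y_j,\qquad a_2=\rho\Delta\sum_{u<t_j\le r}y_j.
\]
Multiply the bounds \eqref{eq:block} over the regular quiet blocks. At most $K+2$ blocks are omitted, at a cost of at most $e^{2\Delta}$ each. Using also \eqref{eq:isolate} at time $v-\Delta$ when $v>\Delta$, we obtain
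\begin{equation}\label{eq:F}
\PP(F)\lesssim e^{-\kappa v-A(r)+v-a_1-a_2},\qquad\PP(F\mid\cG)\lesssim e^{-A(r)+A(u)-a_2}.
\end{equation}

\medskip\noindent\emph{Step 3: exchanging an old genealogy for a younger one.}
Let $\omega$ be the graph, and let $\omega'$ be a conditionally independent copy given $\cG$. Primes will refer to $\omega'$. Suppose that $\omega\in E$ and $\omega'\in F$.

The intensities $m$ and $m'$ agree except at sites of $S_u\cap W$. Each such site $x$ has two fixed clades from time $v$ until it closes, and only their intensities differ. Write $t=\min(\tau_x,r)$ and $t'=\min(\tau'_x,r)$; both are at least $u$. For each of the two clades, $m\ge\mu(t-v)$ and $m'-m=\mu(t'-t)$. Considering separately the cases $t'\ge t$ and $t'<t$, we get
\[
\sum_{\text{clades}}\frac{(m'-m)^2}{m}\le\frac{2\mu(t'-u)^2}{u-v}+2\mu(K+3)\Delta.
\]
The choice of $u$ ensures that $t'-u\le q(t'-v)$. By the definition of $q$, this says that $(2\mu+\rho)(t'-u)^2\le\rho(t'-v)^2$, or equivalently
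\[
\frac{2\mu(t'-u)^2}{u-v}\le\rho(u-v)+2\rho(t'-u).
\]
Integrate over $S_u\cap W$. Since $|S'_t\cap W|$ is nonincreasing and at most $q/\rho$ after time $v$, we find
\begin{equation}\label{eq:renyi}
\exp\int\frac{(m'-m)^2}m\lesssim e^{a_1+2a_2}.
\end{equation}

Let $\mathcal L$ be the likelihood ratio of the Poisson law with intensity $m'$ to the one with intensity $m$. Define
\[
\psi(M_r)=\int_{\text{cell }i}\frac{\dot m'}{m'}\,dM_r-\int_{\text{cell }i}\dot m'\,dp.
\]
Mecke's formula \cite[Theorem 4.1]{lp} states that $\EE\int f(p,M)\,M(dp)=\int\EE f(p,M+\delta_p)\,m'(p)\,dp$ for a Poisson process $M$ of intensity $m'$. It shows that, for the graph $\omega'$, the conditional mean of the integral in \eqref{eq:russo} is $\EE_{m'}[g\psi]=\EE_m[g\mathcal L\psi]$. Because $\omega$ and $\omega'$ are independent given $\cG$, the contribution of $F$ to \eqref{eq:russo} equals $\EE[g(M_r)\Xi]$, where
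\[
\Xi(\omega,M_r)=\frac{\one_E(\omega)}{\PP(E\mid\cG)}\int_F\mathcal L(M_r)\,\psi(M_r)\,\PP(d\omega'\mid\cG).
\]
We set $\Xi=0$ where $\PP(E\mid\cG)<\frac12$. Given $\omega$, the variable $\Xi$ depends only on the mutations in $W$. It has conditional mean zero, since $\EE_m[\mathcal L\psi]=\EE_{m'}\psi=0$.

Reweighting by $\mathcal L^2$ gives a multiple of the Poisson law with intensity $m'^2/m$. Hence
\[
\EE_m[\mathcal L^2\psi^2]=\exp\Big(\int\frac{(m'-m)^2}m\Big)\bigg[\int_{\text{cell }i}\frac{(\dot m')^2}m+\Big(\int_{\text{cell }i}\dot m'\Big(\frac{m'}m-1\Big)\Big)^2\bigg].
\]
The bracket is at most $C$, because $m\ge\mu\Delta$ and $m'\le\mu r$ wherever $\dot m'\ne0$ in cell $i$. Minkowski's inequality, \eqref{eq:renyi} and \eqref{eq:F} now give
\[
\EE\,\Xi^2\lesssim e^{a_1+2a_2}\,\EE\big[\PP(F\mid\cG)^2\big]\lesssim\exp\{-\kappa v+v-2A(r)+A(u)\}.
\]
We have $2A(r)=\kappa T+cr$ and $A(u)\le u\le v+c(r-v)+\Delta$. The terms in $r$ cancel, and so do those in $v$, since $\kappa=2-c$. Therefore $\EE\,\Xi^2\lesssim e^{-\kappa T}$.

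\medskip\noindent\emph{Step 4: summing over cells.}
Let $\Xi_i$ be the sum of the variables $\Xi$ over the parts for cell $i$. Given the graph, $\Xi_i$ and $\Xi_j$ are centered, and they are independent when $|i-j|>2D$. Thus $\EE(\sum_i\Xi_i)^2\lesssim Le^{-\kappa T}$. Adding the discarded terms, we conclude that the absolute value of \eqref{eq:russo} is $\lesssim(Le^{-\kappa T})^{1/2}+Le^{-\kappa T}$. This proves \eqref{eq:goal}. As $\vep$ is arbitrary, the theorem follows.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Take $n=2$ and $L=\lceil e^{(\kappa+\vep)T}\rceil$. The subscript $j\in\{0,1\}$ refers to $\zeta_j$. Put $b_j=1/\zeta_j(\infty)$, so that $b_0>b_1\ge\frac12$. Set
\[
R=\frac{q(1-q)}2,\quad\ell=\frac R\rho,\quad\nu=2\mu\ell,\quad z_*=\frac1{1-q},\quad w_*=\nu(z_*-1).
\]
Direct calculation gives
\begin{equation}\label{eq:constants}
w_*=\frac{1-q^2}2\in\big(R,\tfrac12\big),\quad1+R-w_*=\frac\kappa2,\quad\nu(z_*^2-1)=1+R,\quad\nu z_*(z_*-1)=\frac\kappa2.
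\end{equation}
For a window $W$ of length $\ell$, let $Q$ be the number of mutations, $\bar\tau$ the average of $\tau_x$, and $O$ the event that $W$ meets $S_T$. Given the graph, $Q$ is Poisson with mean $\nu\bar\tau$, so $z^Q$ has mean $e^{\nu(z-1)\bar\tau}$.

\medskip\noindent\emph{Step 1: exponential moments.}
We claim that
\begin{equation}\label{eq:moments}
\EE_j[e^{w\bar\tau};O]\le e^{(w-R-1)T+o(T)},\qquad\EE_j[e^{(1+R)\bar\tau};O^c]\le e^{o(T)},
\end{equation}
the first uniformly for $w$ in compact subsets of $[R,b_j+R)$.

Fix $\gamma>0$ and a large block length $m$. Put $\xi_k=|S_{km}\cap W|/\ell$, so that $\bar\tau\le m+m\sum_{k\ge1}\xi_k$. Consider a block on which $\lambda\equiv b\in\{1,b_j\}$. Since $R\le b$, integrating the tail bound of Lemma~\ref{lem:persist} gives, for $w\ge R$,
\[
\EE[e^{wm\xi_k};S_{km}\cap W\ne\emptyset\mid\cF_{(k-1)m}]\le C(1+wm)e^{(w-R-b+\gamma)m}\le e^{(w-R-b+2\gamma)m}.
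\]
The remaining blocks are bounded in number and contribute a constant factor. Multiply these bounds, sum over the last $k$ for which $W$ meets $S_{km}$, and let $\gamma\to0$. This proves \eqref{eq:moments}.

\medskip\noindent\emph{Step 2: the statistic and its variance.}
By \eqref{eq:constants} and $\log z_*<z_*-1$, we can choose $\theta>\nu z_*$ with $\theta\log z_*<\kappa/2$. For $1\le z\le z_*$, put
\[
U=z^Q\,\one\{Q\le\theta T\}.
\]
By \eqref{eq:moments}, $\EE_jU^2\le\EE_j[z_*^{2Q};O^c]+z_*^{\theta T}\EE_j[z_*^Q;O]\le e^{o(T)}$.

Consider two windows at distance $d\ge D$, where $D$ is a large constant. Their statistics $U$ and $U'$ are independent given the graph. So their covariance is the expected time integral of \eqref{eq:drift}, for the martingales $\EE_j[U\mid\cF_t]$ and $\EE_j[U'\mid\cF_t]$. We have $w_*<\frac12$ and $\Lambda(s)-\Lambda(t)\ge(s-t)/2-C$ for $s\ge t$. Jensen's inequality therefore gives
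\[
0\le\EE_j[U\mid\cF_t]\le\sup_x\EE_j[e^{w_*\tau_x}\mid\cF_t]\le Ce^{w_*t}.
\]
A split cannot change both windows, so shared jumps occur at rate at most $\lambda B^2$. Apply \eqref{eq:mixed} and Lemma~\ref{lem:basic}(a), conditionally on the graph at time $(t-1)_+$, and then Lemma~\ref{lem:basic}(c). For any fixed $\gamma>0$ and large $D$, this yields
\begin{equation}\label{eq:shared}
\EE_j[\text{number of shared jumps in }[t,t+1]]\le\frac Cd\,e^{-(2-\gamma)\Lambda(t)}.
\end{equation}
Since $2w_*<1$, summing over integers $t$ gives $|\operatorname{Cov}_j(U,U')|\le C/d$.

Let $\bar U$ be the average of $U$ over order $L$ windows separated by gaps of length $D$. Then, uniformly in $z$,
\begin{equation}\label{eq:var}
\operatorname{Var}_j\bar U\le e^{o(T)}/L.
\end{equation}

\medskip\noindent\emph{Step 3: the means differ.}
Put $\Phi(w)=\EE_1[e^{w\bar\tau};O]-\EE_0[e^{w\bar\tau};O]$. For $z'$ slightly larger than $z_*$, \eqref{eq:moments} and $\theta>\nu z_*$ give some $\gamma_0>0$ with
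\[
\EE_j[z_*^Q;\,Q>\theta T,\,O]\le(z_*/z')^{\theta T}\,\EE_j[(z')^Q;O]\le e^{-(\kappa/2+\gamma_0)T}
\]
for large $T$. The two models agree on $O^c$. Hence
\begin{equation}\label{eq:means}
\big|\EE_1U-\EE_0U-\Phi(\nu(z-1))\big|\le2e^{-(\kappa/2+\gamma_0)T}.
\end{equation}

We claim that, for each small $\gamma>0$ and all large $T$, some $w\in[w_*-\gamma,w_*]$ satisfies $|\Phi(w)|\ge e^{-(\kappa/2+2\gamma)T}$. This will finish the proof. Indeed, take $z=1+w/\nu$ and $2\gamma<\min(\gamma_0,\vep/2)$. By \eqref{eq:var}, \eqref{eq:means} and Chebyshev's inequality, comparing $\bar U$ with the midpoint of its two means is then a consistent test.

Suppose that the claim fails along a sequence $T\to\infty$. The function $G(w)=e^{(1+R-w)T}\Phi(w)$ is analytic on the strip $R\le\operatorname{Re}w\le w_*+R$. There it satisfies $|G|\le e^{o(T)}$, by \eqref{eq:moments}. On the segment $[w_*-\gamma,w_*]$ it satisfies $|G|\le e^{-\gamma T}$. The two-constants theorem \cite[Section 4.3]{ransford} bounds $\log|G|$ by the average of its boundary bounds with respect to harmonic measure. Apply it in a rectangle slit along the segment. For every $\Omega$, we obtain $\gamma'>0$ such that
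\begin{equation}\label{eq:small}
|G(w_*+iy)|\le e^{-\gamma'T}\qquad(|y|\le\Omega,\ T\text{ large}).
\end{equation}

Let $\pi_j$ be the distribution of $\xi=\bar\tau-T$ under the finite measure $e^{w_*\xi+(1+R)T}\one_O\,d\PP_j$. Then $G(w_*+iy)=\int e^{iy\xi}\,d(\pi_1-\pi_0)$. Put $\beta_j=b_j+R-w_*$, so that $\beta_0>\beta_1>0$. For each fixed $\alpha\ge0$,
\begin{equation}\label{eq:tails}
\pi_j[\alpha T,\infty)\le e^{-\beta_j\alpha T+o(T)},\qquad\pi_1[\alpha T,\infty)\ge C^{-1}e^{-\beta_1\alpha T}.
\end{equation}
The first bound is Chernoff's, from \eqref{eq:moments}, which also gives $\pi_j(\mathbb R)\le e^{o(T)}$. The second follows from the equality in Lemma~\ref{lem:color} at time $(1+\alpha)T$.

Choose $\vartheta>0$ with $(1-\vartheta)\beta_0>\beta_1$, and put $\Omega=3\beta_0/\vartheta$. Then choose $0<\alpha<\gamma'/\beta_1$. With $k=\lceil\beta_0\alpha T/2\rceil$ and $\operatorname{sinc}x=(\sin x)/x$, define
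\[
\varphi(\xi)=\operatorname{sinc}^{2k}\Big(\frac{\Omega(\xi-\alpha T)}{2k}\Big).
\]
This is a translate of the characteristic function of a law on $[-\Omega,\Omega]$. So \eqref{eq:small} gives $|\int\varphi\,d(\pi_1-\pi_0)|\le e^{-\gamma'T}$.

On the other hand, $\varphi\le e^{-2k}\le e^{-\beta_0\alpha T}$ for $\xi\le(1-\vartheta)\alpha T$ and large $T$. Hence
\[
\int\varphi\,d\pi_0\le e^{-(1-\vartheta)\beta_0\alpha T+o(T)}.
\]
For each small $\delta>0$, \eqref{eq:tails} shows that $[\alpha T,(\alpha+\delta)T]$ has $\pi_1$-mass at least $e^{-\beta_1\alpha T-o(T)}$. On that interval $\varphi\ge e^{-O(\delta^2)T}$. Letting $\delta\to0$, we get
\[
\int\varphi\,d(\pi_1-\pi_0)\ge e^{-\beta_1\alpha T-o(T)}.
\]
This contradicts $\beta_1\alpha<\gamma'$.\qed

\subsection{The remaining results}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
In the first case, apply Theorem~\ref{thm:upper} to every pair in $\mathcal Z$. Return a history that wins all of its tests, or an arbitrary member of $\mathcal Z$ if there is none. This is the true history with probability tending to one. In the second case, use Theorem~\ref{thm:lower} and the two-point bound $\mathcal R\ge\frac12\|\zeta_0-\zeta_1\|\,(1-\tv(P_{\zeta_0},P_{\zeta_1}))$.
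\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:severe}]
The two models agree on the event $S_T=\emptyset$, so the second assertion follows from Lemma~\ref{lem:basic}(b).

For the first, take $n=2$, $\delta=1/(10(\rho+2\mu))$ and $k=\lceil4T/\log H\rceil$. Use windows of length $\delta/H$, with $Q$, $\bar\tau$ and $O$ defined as above. Put $p_0=\PP_0(Q\ge k)$ and $p_1=\PP_1(Q\ge k,\,O)$.

Under $\zeta_1$, Lemma~\ref{lem:color} shows that the whole window is open at time $kH\ge T$ with probability at least $\frac12e^{-T-k-\rho\delta k}$. In that case $Q$ dominates a Poisson variable with mean $2\mu\delta k$. By Stirling's formula,
\[
p_1\ge e^{-T-o(T)}(2\mu\delta e^{-1/10})^k\ge e^{-(1+C_1/\log H)T}
\]
for large $T$, where $C_1$ depends only on $\mu$ and $\rho$.

Under $\zeta_0$, take $z=1+3/(4\mu\delta)$. Then $z^Q$ has conditional mean $e^{w\bar\tau}$, with $w=3/(2H)\le3/(4h)$. Jensen's inequality gives $\EE_0[e^{w\bar\tau}\mid\cF_T]\le4e^{wT}$. So, by Lemma~\ref{lem:basic}(b),
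\[
\PP_0(Q\ge k,\,O)\le(4\mu\delta/3)^k\,e^{wT-T+o(T)}.
\]
Also, $\PP_0(Q\ge k,\,O^c)\le(2e\mu\delta T/(Hk))^k\le e^{-3T}$ for large $H$. Since $\frac23e^{1/10}<1$, it follows that $p_0=o(p_1)$ for large $H$.

Put $C_0=C_1+1$ and $L=\lceil e^{(1+C_0/\log H)T}\rceil$. Take $N\asymp L$ windows separated by a large constant gap, so that $Np_1\to\infty$. By Lemma~\ref{lem:basic}(b), $\PP_1(Q\ge k,\,O\mid\cF_t)\le Ce^{-0.9(T-t)_+}$. The bound \eqref{eq:shared} holds for every ancient history. With \eqref{eq:drift}, it shows that the events $\{Q\ge k\}\cap O$ for two windows at distance $d$ have covariance at most $Ce^{-1.8T}/d$. For large $H$, the number of these events therefore has variance $O(Np_1)$.

So under $\zeta_1$, at least $Np_1/2$ windows have $Q\ge k$, with probability tending to one. Under $\zeta_0$ this probability tends to zero, by Markov's inequality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sfs}]
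Let $k_t$ be the number of ancestors of a single site at time $t$. Given $k_T=k$, their clade sizes, in random order, form a uniform composition of $n$ into $k$ parts. This composition is independent of the later mergers. A later branch therefore subtends exactly $b$ leaves with probability at most $(k-1)/(n-1)$. The expected length of all later branches is at most $2(k-1)\max\zeta$. Moreover, for $T\ge1$,
\[
\EE(k_T-1)^2\le2\,\EE\binom{k_T}2\le2e^{-(T-1)}\,\EE\binom{k_1}2\le Ce^{-T}.
\]
Hence times beyond $T$ contribute at most $Ce^{-T}/(n-1)$ to the expected length subtending $b$ leaves.

The contribution of earlier times does not depend on $\zeta$, and for $\zeta\equiv1$ the total is $2/b$. So for every $\zeta$ the total is $(2/b)(1+O(e^{-T}))$, uniformly in $b$ and $n$. The two normalized spectra thus have ratio $1+O(e^{-T})$. Their $\chi^2$ divergence, which bounds the Kullback--Leibler divergence, is $O(e^{-2T})$.
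\end{proof}

\end{document}
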